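# How Regret Scales with the Number of States in Average-Reward POMDPs with Known Observation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward POMDPs in which the observation model is known and the transition model must be learned. Each sensor then has its own minimax regret, and we ask which property of the sensor decides how this regret grows with the number $S$ of states. We consider sensors that name the state with probability at least $\alpha$ and otherwise emit an ambiguous symbol, with all transition probabilities at least $p/S$. A Gallager-type function of the ambiguous symbols defines a critical order $\gamma^*\in(1,2]$. We give an algorithm with regret $\widetilde{\mathcal O}(S^{1/\gamma^*}\sqrt{AT}+S^2A)$. For every fixed channel generating the ambiguous symbols, we prove that the leading term is optimal up to logarithms. Below an explicit threshold, the rate is the $\sqrt{SAT}$ of fully observed MDPs. Above it, the exponent of $S$ takes every value in $(1/2,1)$, even among sensors with the same smallest singular value.

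## 1 INTRODUCTION

An agent that learns a Markov Decision Process (MDP) does not need an accurate transition model. An analysis based on estimating every row in $\ell_1$ norm gives regret $S\sqrt{AT}$ (Jaksch et al., 2010). However, a row matters mainly through its product with the optimal value function, and the optimal rate is $\sqrt{SAT}$ (Azar et al., 2017).

This saving is not obvious in a Partially Observable MDP (POMDP). A row of the transition matrix now serves as the prior from which later observations are interpreted, so many decisions may depend on it.

Russo et al. (2025a) study POMDPs with a known observation model and positive transition probabilities. They obtain $\widetilde{\mathcal O}(\sqrt T)$ regret by estimating the whole transition matrix of each action. Up to logarithms, the sensor enters their bound only through its smallest singular value. Because the sensor is fixed and known, their setting allows a finer question: *for a given sensor, how much of the transition model must be learned?* We answer it, in terms of the exponent of $S$ in the regret, for sensors that sometimes identify the state.

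**Contribution.**

- We define the critical order $\gamma^*$ of a sensor. We show that $N$ plays of an action determine all decision-relevant functionals of its transition matrix to accuracy $\widetilde{\mathcal O}(S^{1/\gamma^*}/\sqrt N)$.
- We give an algorithm with one bonus per action and regret $\widetilde{\mathcal O}(S^{1/\gamma^*}\sqrt{AT}+S^2A)$.
- We prove a matching lower bound separately for each ambiguous channel, by embedding a random code in the transition model.
- We deduce a sharp threshold for the MDP rate, and show that the smallest singular value does not determine the exponent.

## 2 RELATED WORKS

**Learning in POMDPs.** Known observation models were studied by Jafarnia-Jahromi et al. (2022) and Russo et al. (2025a). Russo et al. (2025b) treat unknown observation models. When the minimum transition probability is of order $1/S$, as in the experiments of Russo et al. (2025a), their bound is of order at least $S^{17/2}A^{3/2}\sqrt T$. It covers a wider class of sensors than ours. We take from that work the use of consecutive observations, pooled over policies and counted action by action. F. Chen et al. (2023) prove episodic lower bounds for revealing POMDPs in the worst case over sensors.

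**Intermittent observations.** Planning with occasional exact observations is studied by Chen and Liew (2023) and Asadi et al. (2026). For episodic learning with missing observations, M. Chen et al. (2023) obtain regret linear in $S$, and proportional to $\sqrt S$ when observations are rarely missing. Lee and Jamieson (2026) obtain the minimax rate under delays, which is also proportional to $\sqrt S$. Their upper bound uses a union bound over action sequences, and their lower bound uses many small hidden biases. We use both ideas. In these two learning models there is no partial reading of the state between exact ones. Such readings are what produce the fractional exponents found here.

**Information theory.** The function defining $\gamma^*$ is a form of the function of Gallager (1965). Yagli and Cuff (2019) showed that the same range of orders, $[1,2]$, governs soft covering in total variation. Our Lemma D.1 is a relative of their lower bound. We are not aware of earlier work in which this function determines a regret exponent.

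## 3 PRELIMINARIES

**Partially Observable MDP.** A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, of sizes $S\ge2$, $A$ and $O$. We follow the protocol of Russo et al. (2025a). At time $t=0,1,\dots$ the agent chooses $a_t$ from past actions and observations. It then sees $o_t\sim\mathbb O_{a_t}(\cdot|s_t)$ and earns $r(o_t)\in[0,1]$. The hidden state moves to $s_{t+1}\sim\mathbb T_{a_t}(\cdot|s_t)$. The agent knows $\mathbb O$ and $r$, but not $\mathbb T$.

**Notation.** For a distribution $b\in\Delta(\mathcal S)$, let $\|g\|_{\gamma,b}=(\sum_sb(s)|g(s)|^\gamma)^{1/\gamma}$. Kernels act on functions by $(\mathbb T_ag)(s)=\sum_{s'}\mathbb T_a(s'|s)g(s')$. The span of a function is its maximum minus its minimum.

## 4 PROBLEM FORMULATION

**Assumption 4.1 (Minimum Transition Probability).** For a known $p\in(0,1/2]$, every entry of every $\mathbb T_a$ is at least $\epsilon:=p/S$.

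Equivalently, with probability $p$ the state is *reset* to a uniform one, and otherwise it follows a stochastic matrix $\mathbb T'_a$. Resets are not observed.

**Assumption 4.2 (Anchored Sensor).** The observation set is a disjoint union $\mathcal O=\mathcal S\sqcup\mathcal Y$. For all $a$ and all distinct $s,s'\in\mathcal S$, we have $\mathbb O_a(s|s)\ge\alpha>0$ and $\mathbb O_a(s'|s)=0$.

Observations in $\mathcal S$ are *anchors*, a term borrowed from topic modelling. Those in $\mathcal Y$ are *ambiguous*. Since $\mathbb O_a$ contains a diagonal block, the weakly revealing condition $\sigma_S(\mathbb O_a)\ge\alpha$ holds.

**Learning Objective.** Let $\rho^*$ be the optimal average reward of the POMDP. For a known horizon $T\ge2$, we bound the expectation of
$$\mathcal R_T=T\rho^*-\sum_{t=0}^{T-1}r(o_t).$$
As in earlier work, we assume a planning oracle for known models.

**The Critical Order.** Define
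$$\Phi(\gamma)=(1-p)\max_{a}\max_{b\in\Delta(\mathcal S)}\sum_{y\in\mathcal Y}\|\mathbb O_a(y|\cdot)\|_{\gamma,b},\qquad \gamma^*=\max\{\gamma\in[1,2]:\Phi(\gamma)\le1\}.\tag{1}$$
The function $\Phi$ is continuous and nondecreasing, and $\Phi(1)\le(1-p)(1-\alpha)<1$. Hence $\gamma^*>1$, and $\Phi(\gamma^*)=1$ whenever $\gamma^*<2$.

**From POMDP to Excursions.** Between two anchors, the agent follows a *tree*, that is, a map $f$ from finite words over $\mathcal Y$ to actions. We write $f^y$ for its subtree after the word $y$.

An *excursion* starts from a pair $x=(s_0,a_0)$. For $l\ge1$, the state $s_l$ is drawn from the transition model, the action is $a_l=f(o_1\cdots o_{l-1})$, and $o_l\sim\mathbb O_{a_l}(\cdot|s_l)$. The excursion ends at the first step $\tau\ge1$ showing an anchor, in the pair $x'=(s_\tau,a_\tau)$. In every model, $\Pr(\tau>l)\le(1-\alpha)^l$. We write $\mathbb E^P_{x,f}$ for expectation under a transition model $P$, and omit $P$ when it is $\mathbb T$. Set
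$$D=\frac{2}{\alpha^2p}\ge\frac4{\alpha^2}.$$

**Lemma 4.3.** *Let $P$ have entries at least $\epsilon/2$, and let $\beta:\mathcal A\to[0,B]$. There are $\rho\in[0,1+B]$ and $W:\mathcal S\times\mathcal A\to[0,(1+B)D]$ such that*
$$W(x)=\max_f\ \mathbb E^P_{x,f}\Big[\sum_{l=1}^\tau\big(r(o_l)+\beta(a_{l-1})-\rho\big)+W(x')\Big]\quad\text{for all }x.\tag{2}$$

Fix such a solution $(\rho^*,W^*)$ for $P=\mathbb T$ and $\beta=B=0$. The next lemma justifies the notation $\rho^*$. Define
$$G=\sum_{l=1}^\tau(r(o_l)-\rho^*)+W^*(x'),\qquad \operatorname{gap}(x,f)=W^*(x)-\mathbb E_{x,f}G\ge0.$$
Let $t_1<t_2<\cdots$ be the anchor times of a learner and let $x_i=(s_{t_i},a_{t_i})$. Let $f_i$ be the tree it follows after $t_i$, given its random seed.

**Lemma 4.4.** *The number $\rho^*$ is the optimal average reward, and every learner satisfies*
$$\Big|\mathbb E\mathcal R_T-\mathbb E\sum_{i:\,t_i<T}\operatorname{gap}(x_i,f_i)\Big|\le2D.$$

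## 5 ACTION-WISE ESTIMATION PROCEDURE

Call time $t$ a *trial* for $(s,a)$ if $o_t=s$ and $a_t=a$. If the next observation is an anchor $s'$, record $s'$ as a sample for $(s,a)$ with probability $\alpha/\mathbb O_{a_{t+1}}(s'|s')$. This thinning removes the bias toward states that are named more often.

Let $\widehat{\mathbb T}_a$ be the matrix of empirical distributions of the recorded samples. If some row has no sample, or some entry is below $\epsilon/2$, use the uniform matrix instead.

We measure the error of a row against the functions
$$v_f(s)=\mathbb E_{x,f}[G\mid s_1=s],$$
which do not depend on $x$. There is one for each tree. Both $\|v_f\|_\infty$ and the span of $v_f$ are at most $D+1/\alpha\le2D$. Put
$$L=\Big\lceil\frac{2\log T}{\alpha}\Big\rceil,\qquad\iota=\log\big(4T^2(AO)^{L+2}\big),\qquad N_0=\frac{288\,\iota}{\alpha^2\epsilon^2}.$$
For $N<N_0$, let $\beta(N)=2D$ and $\kappa(N)=\log(2/\epsilon)$. For $N\ge N_0$, let
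$$\beta(N)=2D\min\Big\{1,\ \frac{18L}{\alpha\,\epsilon^{1/\gamma^*}}\sqrt{\frac\iota N}\Big\},\qquad\kappa(N)=\frac{N_0}{N}.$$
Both functions are nonincreasing. Let $N_t(a)$ count the plays of $a$ at times $0,\dots,t$.

**Lemma 5.1.** *For any adaptive choice of actions, the following holds with probability at least $1-1/T$. For all $t<T$ and all $(s,a)$, the estimate at time $t$ satisfies*
$$\sup_f\big|(\widehat{\mathbb T}_av_f-\mathbb T_av_f)(s)\big|\le\beta(N_t(a)),\qquad \mathrm{KL}\big(\mathbb T_a(\cdot|s)\,\|\,\widehat{\mathbb T}_a(\cdot|s)\big)\le\kappa(N_t(a)).\tag{3}$$

The number of trees is doubly exponential in their depth, so a union bound over trees is too costly. We instead expand $v_f$ over the paths of the tree and control each path in proportion to its $\gamma^*$-norm. The condition $\Phi(\gamma^*)\le1$ keeps the sum of these norms bounded at every depth.

## 6 THE ACTION-WISE BONUS ALGORITHM

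The algorithm plays arbitrarily until the first anchor and then runs in episodes. It records samples throughout.

> **Algorithm 1.** Episode $k$ starts at an anchor time $t<T$.
>
> 1. Set $N^k=N_t$ and $\beta_k(a)=\beta(N^k(a))$. Compute $\widehat{\mathbb T}$ from all samples so far.
> 2. Ask the oracle for a solution $(\rho_k,W_k)$ as in Lemma 4.3 for $(\widehat{\mathbb T},\beta_k)$, with a maximizing tree $f_{k,x}$ for each $x$.
> 3. After each anchor, follow $f_{k,x}$, where $x$ is the state just named and the action just played.
> 4. Start a new episode at the first anchor time $t$ at which $N_t(a)>2N^k(a)$ for some $a$.

The oracle solves a single model and does not optimize over a confidence set.

**Theorem 6.1.** *Under Assumptions 4.1 and 4.2, Algorithm 1 satisfies*
$$\mathbb E\mathcal R_T\le C\big(\ell^3S^{1/\gamma^*}\sqrt{AT}+\ell^4S^2A\big),\qquad\ell=\log(AOT),$$
*where $C$ is polynomial in $1/\alpha$ and $1/p$ and depends on nothing else.*

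The sensor may depend on the action, and $\mathcal Y$ may have any finite size.

## 7 LOWER BOUND AND PHASE TRANSITION

To speak of an exponent of $S$, we fix the ambiguous channel and let the state space grow. Fix $m$ *types*, a finite set $\mathcal Y$, and numbers $Q(y|z)\ge0$ such that $\alpha_z:=1-\sum_yQ(y|z)\ge\alpha$ for each type $z$.

For $S$ divisible by $12m$, the *$Q$-sensor* has $S/m$ states of each type. Under every action, a state of type $z$ emits its anchor with probability $\alpha_z$ and emits $y$ with probability $Q(y|z)$. The anchors of half the states of each type have reward $1$, and all other observations have reward $0$. The initial state is uniform. The order $\gamma^*$ depends only on $Q$ and $p$.

**Theorem 7.1.** *For every $Q$ and $p$ there are $c>0$ and $S_0$ with the following property. If $S\ge S_0$, $2\le A\le S/6$ and $T\ge S^2A$, then for every learner some transition model satisfying Assumption 4.1 gives, with the $Q$-sensor,*
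$$\mathbb E\mathcal R_T\ge c\,\frac{S^{1/\gamma^*}\sqrt{AT}}{\log S}.$$

For $T\ge S^3A$ we have $S^2A\le S^{1/\gamma^*}\sqrt{AT}$, so the two theorems match.

**Corollary 7.2.** *Under the conditions of Theorem 7.1, if $T\ge S^3A$, the minimax regret of the $Q$-sensor is $\widetilde\Theta(S^{1/\gamma^*}\sqrt{AT})$. The exponent of $S$ equals $1/2$ if and only if $\Phi(2)\le1$.*

**A Coarse Sensor.** Suppose the sensor names the state with probability $\alpha<1$, and otherwise reports which of $m\ge2$ regions contains it. With $\lambda=(1-p)(1-\alpha)$, we have $\Phi(\gamma)=\lambda m^{1-1/\gamma}$. Therefore
$$\frac1{\gamma^*}=\max\Big\{\frac12,\ 1-\frac{\log(1/\lambda)}{\log m}\Big\}.$$
For $\alpha=1/2$ and $p=1/20$, this gives:

| Regions $m$ | 2 | 4 | 16 | 256 |
|---|---|---|---|---|
| Exponent of $S$ | 0.50 | 0.50 | 0.73 | 0.87 |

Informally, $j$ steps pass without an anchor or a reset with probability $\lambda^j$. They produce $m^j$ histories, each calling for its own decision, and learning that many decisions costs a factor $m^{j/2}$. The product grows with $j$ exactly when $\lambda^2m>1$, and it stops growing when $m^j$ reaches $S$.

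**Every Exponent Occurs.** Replace the reported region by a blank symbol with probability $1-\eta$. Then $\Phi(\gamma)=\lambda(\eta m^{1-1/\gamma}+1-\eta)$. Given $\gamma\in(1,2]$, choose $m$ large and then $\eta$ so that $\Phi(\gamma)=1$. Thus every exponent in $[1/2,1)$ occurs at any fixed $\alpha<1$ and $p$. All these sensors have $\sigma_S(\mathbb O)=\alpha$, because $\mathbb O^\top\mathbb O-\alpha^2I$ is positive semidefinite of rank at most $m<S$.

**More Information Cannot Lower the Exponent.** By Minkowski's inequality, garbling the ambiguous symbols cannot increase $\Phi$. A more informative channel therefore has an exponent at least as large, since the benchmark policy uses the extra information too. The lower bound does not come from noisy training data: its proof allows the learner to see all past hidden states at every anchor.

## 8 CONCLUSIONS AND FUTURE WORKS

For anchored sensors with a fixed ambiguous channel, equation (1) determines how minimax regret grows with the number of states. The upper bound holds for all anchored sensors, while the lower bound uses finitely many types and $A\le S/6$. We have not optimized the dependence on $\alpha$ and $p$, the logarithms, or the additive term. The corresponding characterization for weakly revealing sensors without anchors is left open.

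## APPENDIX ORGANIZATION

Appendix A justifies the reduction to excursions. Appendices B, C and D prove Lemma 5.1, Theorem 6.1 and Theorem 7.1. Throughout, $\gamma=\gamma^*$.

## A PROOFS OF LEMMAS 4.3 AND 4.4

**Proof of Lemma 4.3.** The set of trees is compact in the product topology. The geometric tail of $\tau$ makes the expectations below continuous in $f$, so the maxima are attained. For $\zeta\in(0,1)$, the contraction principle gives a solution of
$$W_\zeta(x)=\max_f\mathbb E^P_{x,f}\Big[\sum_{l=1}^\tau\zeta^{l-1}(r(o_l)+\beta(a_{l-1}))+\zeta^\tau W_\zeta(x')\Big]$$
with values in $[0,(1+B)/(1-\zeta)]$. Put $\rho_\zeta=(1-\zeta)\min W_\zeta$ and $U=W_\zeta-\min W_\zeta$. Then $U$ solves the same equation with $\rho_\zeta$ subtracted from each reward.

Take the optimal tree $f$ at a maximizer of $U$, and use it also at a minimizer. The two expected reward sums differ by at most $(1+B)/\alpha$. Both laws of $(\tau,x')$ give mass at least $\alpha\epsilon/2$ to $(1,(s,f(\varnothing)))$ for every $s$, so they overlap in mass at least $\alpha p/2$. Hence
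$$\max U\le(1+B)/\alpha+(1-\alpha p/2)\max U,$$
which gives $\max U\le(1+B)D$. Let $\zeta\to1$ along a sequence on which $(\rho_\zeta,U)$ converges. The expectations converge uniformly in $f$, and the limit solves (2). ∎

**Proof of Lemma 4.4.** Let $I$ be the number of anchors before time $T$. The event $\{i\le I\}$ is determined at time $t_i$. Conditioning there and telescoping gives
$$\mathbb E\sum_{i\le I}\operatorname{gap}(x_i,f_i)=\mathbb E\Big[W^*(x_1)-W^*(x_{I+1})+\sum_{t=t_1+1}^{t_{I+1}}(\rho^*-r(o_t))\Big].$$
The last sum differs from $\mathcal R_T$ by the sums over $[0,t_1]$ and $[T,t_{I+1}]$. Each interval has expected length at most $1/\alpha$, so the total discrepancy is at most $D+2/\alpha\le2D$. Gaps are nonnegative and vanish for maximizing trees. Thus $\rho^*$ is the optimal average reward. ∎

## B PROOF OF LEMMA 5.1

### Expansion over Paths

Define nonnegative operators $K_{a,y}$ by
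$$(K_{a,y}g)(s)=(1-p)\,\mathbb O_a(y|s)\,(\mathbb T'_ag)(s).$$
For a word $y=y_1\cdots y_j$, let $K_{f,y}=K_{a_1,y_1}\cdots K_{a_j,y_j}$, where $a_l=f(y_1\cdots y_{l-1})$.

**Lemma B.1.** *For every tree $f$, distribution $b$ and $j\ge0$, we have $\sum_{y\in\mathcal Y^j}\|K_{f,y}\mathbf 1\|_{\gamma,b}\le\Phi(\gamma)^j\le1$.*

*Proof.* The case $j=0$ is immediate. Let $a=f(\varnothing)$ and fix the first letter $y_1$. Jensen's inequality gives $|\mathbb T'_ag|^\gamma\le\mathbb T'_a|g|^\gamma$, so
$$\|K_{a,y_1}g\|_{\gamma,b}\le(1-p)\,\|\mathbb O_a(y_1|\cdot)\|_{\gamma,b}\,\|g\|_{\gamma,b'},\qquad b'(s')\propto\sum_sb(s)\mathbb O_a(y_1|s)^\gamma\,\mathbb T'_a(s'|s).$$
If the normalizing constant is zero, the left side vanishes. The distribution $b'$ does not depend on $g$. Sum over the remaining letters, using the induction hypothesis for $(f^{y_1},b')$. Then sum over $y_1$ and use (1). ∎

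Let $\psi_a(s)=\sum_o\mathbb O_a(o|s)r(o)-\rho^*+\mathbb O_a(s|s)W^*(s,a)$, so that $|\psi_a|\le2D$. Let $c_f$ be $p/(1-p)$ times the uniform average of $v_f$, so that $|c_f|\le2D$. Conditioning on the first observation, and on whether a reset follows it, gives
$$v_f=\psi_a+\sum_{y\in\mathcal Y}\big(c_{f^y}K_{a,y}\mathbf 1+K_{a,y}v_{f^y}\big),\qquad a=f(\varnothing).$$
Iterating $L$ times,
$$v_f=\sum_{j=0}^{L-1}\sum_{y\in\mathcal Y^j}K_{f,y}\psi_{f(y)}+\sum_{j=1}^{L}\sum_{y\in\mathcal Y^j}c_{f^y}K_{f,y}\mathbf 1+e_f,\tag{4}$$
where $\|e_f\|_\infty\le2D(1-\alpha)^L\le2D/T^2$.

Let $\mathcal G$ consist of the indicators of states and all functions $K_{a_1,y_1}\cdots K_{a_j,y_j}g$ with $j\le L$ and $g\in\{\mathbf 1\}\cup\{\psi_a\}_a$. This set does not depend on the data, and $|\mathcal G|+1\le2(AO)^{L+1}$. Since $|K_{f,y}\psi_a|\le2DK_{f,y}\mathbf 1$, equation (4) and Lemma B.1 give, for every $f$,
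$$v_f=\sum_ic_ig_i+e_f,\qquad g_i\in\mathcal G,\qquad\sum_i|c_i|\,\|g_i\|_{\gamma,b}\le4DL\quad\text{for all }b.\tag{5}$$

### Concentration

Fix $(s,a)$ and write $b=\mathbb T_a(\cdot|s)$. Given the past, a trial records $s'$ with probability exactly $\alpha b(s')$. Its outcome is determined by the time of the next trial. Successive outcomes are therefore i.i.d., and the recorded samples are i.i.d. with law $b$. As usual, we extend these sequences by independent draws if they are finite.

The action $a_t$ is chosen without seeing $s_t$. Thus each play of $a$ at a time $t\ge1$ is a trial for $(s,a)$ with conditional probability at least $\alpha\epsilon$. For an integer $N\ge N_0$, Chernoff's bound shows that each of the following fails with probability at most $e^{-\alpha^2\epsilon N/32}\le e^{-\iota}$:

- The first $\lceil N/2\rceil$ such plays contain at least $\alpha\epsilon N/4$ trials.
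- The first $\lceil\alpha\epsilon N/4\rceil$ trials yield at least $\alpha^2\epsilon N/8$ samples.

If $N_t(a)=N$, at least $N-2\ge\lceil N/2\rceil$ plays occurred at times $1,\dots,t-1$. The number of available samples is then
$$n\ge\alpha^2\epsilon N/8\ge36\iota/\epsilon.\tag{6}$$

Since $b\ge\epsilon$, we have $\|g\|_\infty\le\epsilon^{-1/2}\|g\|_{2,b}$. For fixed $g$ and $n\ge\iota/\epsilon$, Bernstein's inequality therefore gives, except with probability $2e^{-\iota}$,
$$|\langle\widehat b_n-b,g\rangle|\le\|g\|_{2,b}\sqrt{\frac{2\iota}n}+\frac{4\|g\|_\infty\iota}{3n}\le3\|g\|_{2,b}\sqrt{\frac\iota n},\tag{7}$$
where $\widehat b_n$ is the empirical law of the first $n$ samples. Take a union bound over $(s,a)$, over $N,n\le T$, and over $g\in\mathcal G$. The total failure probability is at most $2SAT(|\mathcal G|+1)e^{-\iota}\le1/T$. We work outside this event.

Suppose $N\ge N_0$. For indicators, (6) and (7) give $|\widehat b_n(s')-b(s')|\le3\sqrt{b(s')\iota/n}\le b(s')/2$. Hence the empirical matrix is retained, and
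$$\mathrm{KL}(b\|\widehat b_n)\le\sum_{s'}\frac{(b(s')-\widehat b_n(s'))^2}{\widehat b_n(s')}\le\frac{18S\iota}n\le\frac{N_0}N.$$

Next, the inequalities $\|g\|_\infty\le\epsilon^{-1/\gamma}\|g\|_{\gamma,b}$ and $\|g\|_{2,b}^2\le\|g\|_\infty^{2-\gamma}\|g\|_{\gamma,b}^\gamma$ imply
$$\|g\|_{2,b}\le\epsilon^{1/2-1/\gamma}\|g\|_{\gamma,b}.$$
Combining this with (5)–(7), for every tree $f$,
$$|\langle\widehat b_n-b,v_f\rangle|\le12DL\,\epsilon^{1/2-1/\gamma}\sqrt{\frac\iota n}+\frac{4D}{T^2}\le\frac{36DL}{\alpha\,\epsilon^{1/\gamma}}\sqrt{\frac\iota N}.$$

Finally, the bounds $2D$ and $\log(2/\epsilon)$ always hold in (3), because $v_f$ has span at most $2D$ and $\widehat{\mathbb T}_a\ge\epsilon/2$. This covers the remaining cases. ∎

## C PROOF OF THEOREM 6.1

Here $\lesssim$ hides factors polynomial in $1/\alpha$ and $1/p$. Thus $L\lesssim\ell$, $\iota\lesssim\ell^2$ and $N_0\lesssim S^2\ell^2$. Following Azar et al. (2017), we test the estimate against true values and treat the remaining error as a second-order term.

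Call episode $k$ *valid* if (3) holds at its start, and fix such an episode. Write $\widehat{\mathbb E}$ for expectation over an excursion in its estimated model, and let $\Lambda=\sum_{l=1}^\tau\beta_k(a_{l-1})$. Add a constant to $W_k$ so that $U=W_k-W^*$ has minimum zero. Lemma 4.3 gives $0\le U\le H:=3D^2$.

### Optimism

For all $x$ and $f$,
$$|\widehat{\mathbb E}_{x,f}G-\mathbb E_{x,f}G|\le\widehat{\mathbb E}_{x,f}\Lambda.\tag{8}$$
To see this, let $G_l$ be the true conditional expectation of $G$ given the states and observations up to step $l$. On $\{\tau\ge l\}$, the conditional mean of $G_l-G_{l-1}$ in the estimated model is
$$\big((\widehat{\mathbb T}_{a_{l-1}}-\mathbb T_{a_{l-1}})\,v_{f^{o_1\cdots o_{l-1}}}\big)(s_{l-1}).$$
By (3), its absolute value is at most $\beta_k(a_{l-1})$. The increments are bounded and $\tau$ is integrable, so summing proves (8).

Equation (2) for the episode reads
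$$W^*(x)+U(x)=\max_f\widehat{\mathbb E}_{x,f}\big[G+\Lambda-(\rho_k-\rho^*)\tau+U(x')\big].\tag{9}$$
Choose $x$ with $U(x)=0$ and $f$ with zero gap. By (8), the right side is at least $W^*(x)-(\rho_k-\rho^*)\widehat{\mathbb E}_{x,f}\tau$. Hence $\rho_k\ge\rho^*$.

Now take any $x$ and $f=f_{k,x}$, and drop these subscripts. Equations (8) and (9) give
$$\operatorname{gap}(x,f)\le\widehat{\mathbb E}[2\Lambda+V],\qquad V=U(x')-U(x).\tag{10}$$

### Change of Measure

Let $Y=2\min\{\Lambda,2DL\}+V$. Replacing $2\Lambda+V$ by $Y$ in (10) costs at most $4D\,\widehat{\mathbb E}(\tau-L)_+\le4D/(\alpha T^2)$.

Let $q$ and $\widehat q$ be the true and estimated laws of the excursion, including its hidden states. The chain rule for relative entropy and (3) give
$$h^2:=\sum(\sqrt{\widehat q}-\sqrt q)^2\le\mathrm{KL}(q\|\widehat q)\le\mathbb E\sum_{l=1}^\tau\kappa(N^k(a_{l-1})).$$
Write $\widehat q-q=(\sqrt{\widehat q}-\sqrt q)^2+2\sqrt q(\sqrt{\widehat q}-\sqrt q)$. Young's inequality then yields
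$$\widehat{\mathbb E}Y\le\mathbb EY+\frac{\mathbb EY^2}{8H}+(\|Y\|_\infty+8H)h^2.$$
We have $\|Y\|_\infty\le4DL+H$ and $Y^2\le16DL\Lambda+2V^2$. Therefore
$$\operatorname{gap}(x,f)\le\mathbb EV+\frac{\mathbb EV^2}{4H}+Z,\qquad Z=C_1\Big(L\,\mathbb E\sum_{l=1}^\tau(\beta+\kappa)(N^k(a_{l-1}))+\frac1{T^2}\Big),\tag{11}$$
for some $C_1\lesssim1$.

A convex potential absorbs the quadratic term. Let $\varphi=U+U^2/(2H)$, which takes values in $[0,2H]$. Then
$$\varphi(x')-\varphi(x)=\Big(1+\frac{U(x)}H\Big)V+\frac{V^2}{2H}.$$
Multiply (11) by $1+U(x)/H\in[1,2]$. Since the gap is nonnegative,
$$\operatorname{gap}(x,f)\le\mathbb E[\varphi(x')-\varphi(x)]+2Z.\tag{12}$$

### Final Regret Result

In an invalid episode, (12) holds with an extra term $2D+2H$. There are at most $T$ excursions, and all episodes are valid with probability at least $1-1/T$. These extra terms thus contribute $\lesssim1$ in expectation.

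Sum (12) over the excursions starting before $T$ and take expectations. The potential telescopes within each episode. There are at most $1+A(1+\log_2T)$ episodes, so it contributes $\lesssim A\ell$.

It remains to sum $(\beta+\kappa)(N^k(a_{l-1}))$ over all steps of these excursions. Each term is $\lesssim\ell$, and the expected number of terms with $l>L$ is at most $1/\alpha$. If a term with $l\le L$ corresponds to the $n$-th play of $a$, the episode rule gives $N^k(a)\ge(n-L)/2$.

For each action, the terms with $n\le2N_0+L$ total $\lesssim S^2\ell^3$. Each later term is
$$\lesssim\frac{\ell^2S^{1/\gamma}}{\sqrt{n-L}}+\frac{N_0}{n-L}.$$
These plays occur among the first $T+L$ time steps. By Cauchy–Schwarz, the sum over all actions is $\lesssim\ell^2S^{1/\gamma}\sqrt{AT}+\ell^3S^2A$. Multiplying by $L$ and applying Lemma 4.4 proves the theorem. ∎

## D PROOF OF THEOREM 7.1

### A Code of Large Width

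A *code* consists of $M$ words $(z_{i,1},\dots,z_{i,j})$ over the set of types. For $y\in\mathcal Y^j$, define $q_y\in\mathbb R^M$ and the *width* $\omega$ by
$$q_y(i)=\prod_{l=1}^jQ(y_l|z_{i,l}),\qquad\omega=\frac{(1-p)^j}M\sum_{y\in\mathcal Y^j}\|q_y\|_2\le1.$$
We allow the empty code, which has $j=0$ and $M=\omega=1$.

**Lemma D.1.** *If $\gamma<2$, then for all large $M$ there is a code with $j\le C\log M$ and $\omega\ge cM^{1/\gamma-1}/\sqrt{\log M}$. The constants $c,C>0$ depend only on $Q$ and $p$.*

*Proof.* Let $P$ be a distribution on types attaining $\Phi(\gamma)=1$. Put $h(y)=(\sum_zP(z)Q(y|z)^\gamma)^{1/\gamma}$, and discard symbols with $h(y)=0$. Then $\pi=(1-p)h$ is a probability distribution.

Let $X(z,y)=Q(y|z)/h(y)$. For each $y$ we have $\sum_zP(z)X(z,y)^\gamma=1$. Hence $\widetilde P(z,y)=P(z)\pi(y)X(z,y)^\gamma$ is also a probability distribution. Set
$$d=\widetilde{\mathbb E}\log X^\gamma=\mathrm{KL}(\widetilde P\,\|\,P\otimes\pi).$$
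If $d=0$, then $h(y)=Q(y|z)$ for all $z$ in the support of $P$. This would give $\sum_y\pi(y)\le1-p$, so $d>0$.

Take $j=\lceil(\log M)/d\rceil$. Draw all letters of the code independently from $P$, and draw $y\sim\pi^{\otimes j}$. Let $X_i=\prod_lX(z_{i,l},y_l)$. With the convention $0/0=0$,
$$\mathbb E\omega=\frac1M\mathbb E\|(X_i)_i\|_2\ge\frac1M\mathbb E\max_iX_i\ge\frac1M\mathbb E\frac{\sum_iX_i^{\gamma+1}}{\sum_iX_i^\gamma}=\widetilde{\mathbb E}\frac{X_1}{X_1^\gamma+\sum_{i\ge2}X_i^\gamma}.$$
In the last expression, the pairs $(z_{1,l},y_l)$ are i.i.d. with law $\widetilde P$, and the other words keep their law. Given the first word and $y$, the sum over $i\ge2$ has mean $M-1$. By Jensen's inequality, with $\xi=X_1^\gamma/M$,
$$\mathbb E\omega\ge M^{1/\gamma-1}\,\widetilde{\mathbb E}\frac{\xi^{1/\gamma}}{1+\xi}.$$

Now $\log\xi$ is a shifted sum of $j$ bounded i.i.d. variables, and its mean lies in $[0,d]$. For a large constant $C'$ and all large $j$, the Berry–Esseen theorem gives $|\log\xi|\le C'$ with probability at least $1/\sqrt j$. If the variance is zero, this is immediate. So $\mathbb E\omega$ satisfies the claimed bound, and some code does too. ∎

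### The Hard Instances

Fix a code with $Mj+1\le S/(12m)$. Write states as $(n,u,w)$, with a *node* $n$, a sign $u\in\{\pm1\}$ and a bit $w\in\{0,1\}$. The node determines the type, and $w$ is the reward of the state's anchor.

Write actions as $(c,g)$, with a *label* $c\in\{1,\dots,A'\}$ and a *guess* $g\in\{\pm1\}$, where $A'=\lfloor A/2\rfloor$. If $A$ is odd, the spare action copies another one.

Split the $S/4$ nodes into three groups, each containing $S/(12m)$ nodes of every type.

- The first group consists of *sources*.
- The second contains $\lfloor S/(12A')\rfloor\ge S/(24A')$ *cues* with each label.
- The third contains a terminal node $\top$ and distinct *track nodes* $(i,l)$ of type $z_{i,l}$.

The unknown parameter is an array of signs $\sigma_{n,c,i}$, indexed by sources, labels and codewords. Put
$$\delta=\frac\alpha{64D}\sqrt{\frac{SMA}T}\le\frac\alpha{64D}\le\frac1{256}.$$

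With probability $p$, the state is reset uniformly. Otherwise it moves as follows.

- From a source $n$ under label $c$, it enters the first node of a uniformly chosen track $i$, or $\top$ if $j=0$. The new sign has mean $\delta\sigma_{n,c,i}$.
- From a track node, it moves one step along the track, and from the last one to $\top$. The sign is kept.
- At every other node, the node and the sign are kept.

In each case, if the new node has type $z$, the new bit equals $1$ with probability $\alpha\mu/\alpha_z$. Here $\mu$ is the following function of the current state and action:
$$\mu=\mathbf 1\{n=\top,\ g=u\}+\mathbf 1\{n\text{ is a cue with label }c\}.$$

Assumption 4.1 holds, and sources are entered only through resets. The expected reward at the next step is $r_0+r_1\mu$, where $r_0$ is a constant and $r_1=(1-p)\alpha$. The cues will force the learner to use every label, and the tracks will make its guesses depend on every sign in $\sigma$.

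### Two Bounds on the Gaps

Fix $\sigma$. Let $W^\circ=W^*-r_1\mu$, and let $\mu_l$ be the value of $\mu$ at step $l$ of an excursion. Replacing each reward by its conditional mean gives $\mathbb E_{x,f}G=r_1\mu(x)+J(x,f)$, where
$$J(x,f)=\mathbb E_{x,f}\Big[\sum_{l=1}^\tau(r_0-\rho^*+r_1\mu_l)+W^\circ(x')\Big].\tag{13}$$
Hence $W^\circ(x)=\max_fJ(x,f)$ and $\operatorname{gap}(x,f)=W^\circ(x)-J(x,f)$.

Transitions ignore the current bit $w$, so $W^\circ$ does not depend on it. The guess in $x$ affects only the next bit, so by (13) $W^\circ$ does not depend on the guess either. Thus $W^\circ$ is a function of $(n,u,c)$.

*After a cue.* Suppose the node of $x$ is a cue with label $c^*$, and the root of $f$ has another label. Change the root label to $c^*$. All labels have equally many cues, so $r_1\mathbb E\mu_1$ increases by $r_1(1-p)\ge\alpha/4$.

Given any state, changing the label alters the law of the next node and sign by at most $\delta$ in total variation. For any tree, the expectation in (13), as a function of the first node and sign, has span at most $2/\alpha+D+1\le2D$. So the continuation value changes by at most $2D\delta$. This applies both to a subtree, when $\tau>1$, and to the maximum $W^\circ$, when $\tau=1$. Therefore
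$$\operatorname{gap}(x,f)\ge\alpha/4-2D\delta\ge\alpha/8.\tag{14}$$

*After a source.* Suppose $x$ has source $n$ and label $c$. For $y\in\mathcal Y^j$,
$$\mathbb E_{x,f}\big[u_{j+1}\mathbf 1\{o_1\cdots o_j=y,\ n_{j+1}=\top\}\big]=(1-p)^{j+1}\frac\delta M\langle\sigma_{n,c},q_y\rangle.$$
The right side is the contribution of the paths without resets. On any other path counted here, the last reset lands on a track or on $\top$, since a source would be too far from $\top$. The sign is then fair and independent of the nodes and ambiguous symbols, so these paths contribute zero.

Let $g_f(y)$ be the guess of $f$ after the word $y$. Changing these guesses affects only the term $\mu_{j+1}$ of (13). Since $\mathbf 1\{g=u\}=(1+gu)/2$, choosing them optimally shows that
$$\operatorname{gap}(x,f)\ge\frac{\alpha\delta}8\cdot\frac{(1-p)^j}M\sum_{y\in\mathcal Y^j}\Big(|\langle\sigma_{n,c},q_y\rangle|-g_f(y)\langle\sigma_{n,c},q_y\rangle\Big).\tag{15}$$

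### Averaging over the Instances

Draw the entries of $\sigma$ as independent fair signs. Let $\mathcal F_t$ contain the learner's seed and all states, resets and observations up to time $t$. The only likelihood factors involving $\sigma$ have the form $(1+\delta\sigma_{n,c,i}u)/2$, one for each departure from a source without a reset. Hence the entries of $\sigma$ are independent given $\mathcal F_t$. Let $\theta(t)$ be their conditional means.

For independent signs $\sigma_i$ with means $\theta_i$, and any vector $q$,
$$\mathbb E|\langle\sigma,q\rangle|\ge\tfrac14\|q\|_2-\|q\circ\theta\|_2,\tag{16}$$
where $\circ$ is the entrywise product. Indeed, for an independent copy $\sigma'$, the left side is at least $\mathbb E|\langle(\sigma-\sigma')/2,q\rangle|$. Each $(\sigma_i-\sigma_i')/2$ is distributed as a fair sign $e_i$ times an independent Bernoulli variable with mean $(1-\theta_i^2)/2$. Jensen's inequality gives the lower bound $\frac12\mathbb E|\sum_iq_i(1-\theta_i^2)e_i|$. Khintchine's inequality, $\mathbb E|\sum_ix_ie_i|\ge\|x\|_2/\sqrt3$, and the triangle inequality then give (16).

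Define
$$\Gamma_{n,c}(t)=\frac{(1-p)^j}M\sum_y\Big(\|q_y\circ\theta_{n,c}(t)\|_2+|\langle q_y,\theta_{n,c}(t)\rangle|\Big),$$
and let $\Gamma_c(t)$ be its average over the $S/12$ sources.

The label $c$ played at a time $t\ge1$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, each source $n$ is entered and named at time $t$ with probability at least $4\alpha p/S$. This requires a reset, so $\theta(t)=\theta(t-1)$. The next tree is $\mathcal F_t$-measurable. By (15) and (16), its conditional expected gap is at least $\frac{\alpha\delta}8(\omega/4-\Gamma_{n,c}(t-1))_+$. Summing over sources, the expected gap incurred at time $t$, given $\mathcal F_{t-1}$, is at least
$$\frac{\alpha^2p\delta}{24}\Big(\frac\omega4-\Gamma_c(t-1)\Big).\tag{17}$$

Let $k_0=\lfloor\alpha pT/(12A')\rfloor\le T/A$. For large $S$ we have $k_0\ge1$, and hence $A'k_0\ge\alpha pT/24$. Fix a label $c$ and $k\le k_0$. Let $\vartheta$ be the time just before the $k$-th play of $c$ in $[1,T-1]$, or $T-1$ if there is no such play. This is a bounded stopping time.

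By time $\vartheta$, the expected number of likelihood factors involving $\sigma_{n,c,i}$ is at most $4k_0/(SM)$. Each factor maps $\theta$ to $(\theta+\delta u)/(1+\delta\theta u)$, a change of at most $2\delta$. Martingale increments are orthogonal, so
$$\mathbb E\,\theta_{n,c,i}(\vartheta)^2\le\frac{16\delta^2k_0}{SM}\le\frac1{64^2}.$$
For $i\ne i'$, conditional independence gives $\theta_{n,c,i}(t)\theta_{n,c,i'}(t)=\mathbb E[\sigma_{n,c,i}\sigma_{n,c,i'}|\mathcal F_t]$. This product therefore has mean zero at $\vartheta$. By Cauchy–Schwarz, each of the two terms indexed by $y$ in $\Gamma_{n,c}(\vartheta)$ has mean at most $\|q_y\|_2/64$. Thus $\mathbb E\Gamma_c(\vartheta)\le\omega/32$.

Let $N_c$ count the plays of label $c$ in $[1,T-1]$. Summing (17) over the first $k_0$ such plays of every label gives
$$\mathbb E\sum_{i:\,t_i<T}\operatorname{gap}(x_i,f_i)\ge\frac{\alpha^2p\,\delta\omega}{24}\Big(\frac14\,\mathbb E\sum_c\min\{N_c,k_0\}-\frac{A'k_0}{32}\Big).\tag{18}$$

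### Final Lower Bound

Let $B_c$ count the times in $[1,T-2]$ at which a reset enters a cue with label $c$ and an anchor is emitted. This variable is binomial, with mean at least $\alpha p(T-2)/(6A')\ge k_0$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Hence $\mathbb E\min\{B_c,k_0\}\ge k_0/2$.

Let $F$ count those times, over all labels, after which the learner does not play the cue's label. Then
$$\sum_c\min\{N_c,k_0\}\ge\sum_c\min\{B_c,k_0\}-F.$$
If $\mathbb EF\ge A'k_0/4$, then (14) makes the expected sum of gaps at least $\alpha A'k_0/32$. Otherwise, the bracket in (18) is at least $A'k_0/32$. Since $\delta\omega\le1$, in both cases the expected sum of gaps is at least a constant times $\delta\omega T$. By Lemma 4.4, some $\sigma$ satisfies
$$\mathbb E\mathcal R_T\ge c_1\,\omega\sqrt{SMAT}-2D,\tag{19}$$
where $c_1>0$ depends only on $\alpha$ and $p$.

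If $\gamma=2$, the empty code gives $c_1\sqrt{SAT}-2D$. If $\gamma<2$, apply Lemma D.1 with $M=\lfloor c_2S/\log S\rfloor$, taking $c_2$ small enough that $Mj+1\le S/(12m)$. The first term of (19) is then at least a constant times
$$\frac{M^{1/\gamma-1/2}\sqrt{SAT}}{\sqrt{\log S}},$$
which is at least a constant times $S^{1/\gamma}\sqrt{AT}/\log S$. In both cases the term $2D$ is absorbed once $S\ge S_0$. ∎
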